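# ON THE SOLUTION SELECTED BY SMALL-STEP GRADIENT METHODS FOR THE TRANSFORMED $\ell_p$-TIKHONOV FUNCTIONAL WITH $p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tikhonov functional with an $\ell_p$-penalty, $0<p<1$, can be transformed into a differentiable functional with a quadratic penalty. Ramlau and Zarzer proposed to minimize the latter by a gradient or a surrogate functional method. We determine what these methods compute for bounded linear operators, sufficiently small steps, and nonincreasing regularization parameters. Signs are either fixed by the initial guess $x^0$ or handled by splitting. An approximate conservation law ties the iterates to a convex problem, the minimization of the $\ell_1$-norm with weights $|x_k^0|^{p-1}$. If a solution of finite weighted norm exists, the computed limits form a regularization method. As noise, parameter, and step size vanish suitably, they select weighted $\ell_1$-minimal solutions, which need not be $\ell_p$-minimal. For a sparse, uniquely $\ell_p$-minimal solution and small noise and parameter, we obtain a condition for reaching the global minimizer that is necessary and sufficient up to ties. Finite basis injectivity does not guarantee this condition, but every operator with this property admits an initial guess that recovers all sparse solutions. For Gaussian matrices and random sign patterns, the recovery threshold from a constant initial guess is exactly the Donoho–Tanner threshold of $\ell_1$-minimization, for every $p$. Exponentially many data-independent restarts do not improve it.

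**Key words.** sparsity, non-convex regularization, surrogate functional, TIGRA, implicit regularization, phase transition

**AMS subject classifications.** 65J20, 65J22, 65K10, 90C26, 94A12

## 1. Introduction.

We study the reconstruction of a sparse solution of a possibly ill-posed equation

$$Ax=y \tag{1.1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Here $A$ is a bounded linear operator from $\ell_2$ into a real Hilbert space $Y$. To promote sparsity more strongly than an $\ell_1$-penalty does, one may use the Tikhonov functional

$$J_\alpha(x)=\|Ax-y^\delta\|^2+\alpha\|x\|_p^p,\qquad 0<p<1. \tag{1.2}$$

Its global minimizers define a regularization method that selects solutions of smallest $\ell_p$-quasi-norm [13, 23]. In finite dimensions they can recover sparse vectors for which $\ell_1$-minimization fails [7, 24], but computing them is strongly NP-hard [8]. Algorithms with convergence to stationary points are available [6, 12], as is a regularization theory for relaxed critical points of non-convex functionals [17]. Stationarity alone says little about (1.2), since $x=0$ is a local minimizer for all data and all $\alpha>0$. One needs to know *which* stationary point an algorithm finds.

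Ramlau and Zarzer [19] approached (1.2) through the substitution $x=\operatorname{sgn}(u)|u|^{q/p}$. For $q=2$ it yields

$$\tilde J_\alpha(u)=\|\mathcal G(u)-y^\delta\|^2+\alpha\|u\|_2^2,\qquad \mathcal G(u)=A\big(\operatorname{sgn}(u)|u|^{2/p}\big). \tag{1.3}$$

They proved convergence of a surrogate functional method to critical points. They also concluded that TIGRA [18], a gradient method with decreasing regularization parameters, finds a global minimizer if the solution is sparse and $A$ has the finite basis injectivity (FBI) property [5]. Their aim was a practical method that succeeds where the $\ell_1$-penalty does not. The same substitution is now used in statistics and machine learning under the name Hadamard parametrization [14, 16].

In this paper we identify the output of both methods for (1.3) when the steps are small. The mechanism is visible for the gradient flow $\dot u=-\frac12\nabla\tilde J_\alpha(u)$ with $u>0$. Put $d=2/p$ and $m=d-2$. Then $x=u^d$ satisfies

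$$\frac{\mathrm d}{\mathrm dt}\big(e^{-m\alpha t}x^{p-1}\big)=md\,e^{-m\alpha t}A^*(Ax-y^\delta).$$

Modulo the range of $A^*$, the sequence $e^{-m\alpha t}x(t)^{p-1}$ therefore keeps its initial value $w=(x^0)^{p-1}$. As $t\to\infty$, this turns into the optimality condition for the $\ell_1$-norm with weights $w$. We prove a version of this law for the discrete iterations in infinite dimensions. Its error is of the order of the step size, uniformly in the number of steps and as $\alpha\to0$, as long as $\delta^2/\alpha$ stays small. For small steps it has the following consequences.

* If a solution of finite weighted norm exists, the computed limits form a regularization method, without a source condition or a good initial guess. For vanishing step sizes they select weighted $\ell_1$-minimal solutions (Theorem 5.2, Corollary 5.3).
* A sparse solution that is the unique weighted $\ell_1$-minimal one is recovered with its exact support and with error $O(\delta)$ for $\alpha\sim\delta$. If it is also uniquely $\ell_p$-minimal, the computed limit is the global minimizer of (1.2). A sparse solution with independent active columns that is not weighted $\ell_1$-minimal is never approached, whatever the decreasing parameter sequence (Theorem 6.2).
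* Sparsity and the FBI property do not ensure global minimization, contrary to the conclusion of [19, Section 6]. However, an explicit initial guess depending only on $A$ and $p$ recovers all sparse solutions (Corollary 6.3).
* For Gaussian matrices and random signs, no data-independent initial guess improves on the Donoho–Tanner threshold [10]. This holds even in a region where, for small $p$, the global minimizer recovers the solution (Theorem 7.1).

The closest earlier results concern the case $\alpha=0$. Woodworth et al. [22] integrated the unpenalized flow with the variable $u^{2-d}$, which we use as well. They showed that it approaches $\ell_1$-minimal solutions as the *initial guess tends to zero*, and they contrasted this with the $\ell_p$-bias of an explicit quadratic penalty; see [9, 21] for refinements. Our results show that the $\ell_1$-bias persists under that penalty, for initial guesses of any size. Penalized flows are studied in [3] for $p=1$, and in [15] under a commutation condition that (1.3) violates for $p<1$. The analysis of small penalties in [4] leads to stationary points of the norm on the solution manifold, without identifying the limit by a convex problem. Every stationary point of (1.2) solves a weighted $\ell_1$-problem whose weights depend on that point [20], whereas our weights are known before the iteration starts. The idea of absorbing discretization errors into the initialization appears in [11] for $p=1$ and $\alpha=0$.

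Section 2 introduces the iterations, and Section 3 proves the conservation law. Convergence is treated in Section 4 and regularization in Section 5. Section 6 deals with global minimizers and Section 7 with random matrices.

Sequences are indexed by $k$ in a finite or countable set. Products, powers, and inequalities of sequences are componentwise, and $\langle a,b\rangle=\sum_ka_kb_k$ whenever the sum makes sense. Superscripts $n$ and $N$ denote iterates. A sequence is *sparse* if its support is finite, and $x_S$ is the restriction of $x$ to $S$.

## 2. The transformed functional and the iterations.

We keep the notation $d=2/p>2$ and $m=d-2$. The gradient

$$\nabla\tilde J_\alpha(u)=2d|u|^{d-1}A^*(\mathcal G(u)-y^\delta)+2\alpha u$$

is Lipschitz continuous on bounded subsets of $\ell_2$, since $d-1>1$.

DEFINITION 2.1. *Let $\theta\in\{0,1\}$. Given $u^n$, set $x^n=\operatorname{sgn}(u^n)|u^n|^d$, $r^n=Ax^n-y^\delta$, $g^n=A^*r^n$, and*

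$$u^{n+1}=(1-\beta_n\alpha_n)u^n-\beta_nd\,|u^{n+\theta}|^{d-1}g^n. \tag{2.1}$$

*For $\theta=1$, we define $u^{n+1}$ as the limit of the fixed point iteration for* (2.1) *started at $u^n$.*

For $\theta=0$ this is the gradient method [19, (6.2)]. For $\theta=1$ it is the optimality condition of the surrogate functional [19, (5.1)] with $q=2$ and surrogate constant $1/\beta_n-\alpha_n$.

Zero entries remain zero, and Lemma 3.1 below shows that small steps preserve signs. After deleting columns of $A$ and changing their signs, we may thus assume that $x^0\in\ell_p$ is positive. Accordingly, a *solution* is a nonnegative $x\in\ell_p$ with $Ax=y$, and *global minimizers* of $J_\alpha$ are taken over nonnegative sequences. Remark 2.4 removes this restriction. We define

$$w=(x^0)^{p-1},\qquad X=\{x\ge0:\langle w,x\rangle<\infty\}.$$

Note that $\inf_kw_k>0$ and $x^0\in X$. A solution is *$w$-minimal* or *$\ell_p$-minimal* if it minimizes $\langle w,\cdot\rangle$ or $\|\cdot\|_p$, respectively, among all solutions. **We assume throughout that $X$ contains a solution.** This holds for every $x^0$ if a sparse solution exists.

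LEMMA 2.2. *Subsets of $X$ on which $\langle w,\cdot\rangle$ is bounded are relatively compact in $\ell_p$.*

*Proof.* For every index set $I$, Hölder's inequality gives

$$\|x_I\|_p^p\le\langle w,|x|\rangle^p\,\|x^0_I\|_p^{p(1-p)}. \tag{2.2}$$

Hence the components are bounded and the tails are uniformly small. □

We fix an arbitrary upper bound $\bar\alpha$ for the regularization parameters.

DEFINITION 2.3. *A* run *is the iteration* (2.1) *with $\delta\le1$, parameters $\bar\alpha\ge\alpha_0\ge\alpha_1\ge\dots\ge0$, and step sizes $0<\beta_n\le\beta$, where $\beta\bar\alpha\le1/3$. We set*

$$\rho_n=1-\beta_n\alpha_n,\quad \mu_n=\prod_{j<n}\rho_j^m,\quad \tau_n=d\beta_n\mu_n\rho_n^{\theta(d-1)-1},\quad T_N=\sum_{n<N}\tau_n.$$

*An index $N$ is* admissible *if $T_N\delta^2\le1$. A run is* complete *if $\inf_n\beta_n>0$ and $\alpha_n=\alpha>0$ for all large $n$.*

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $A,y,x^0,p,\bar\alpha$.

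The quantity $1/T_N$ acts as an effective regularization parameter. Since $2/3\le\rho_n\le1$, the numbers $\tau_n\alpha_n$ and $\mu_n-\mu_{n+1}$ are comparable. A complete run has $\mu_\infty=0$, and summation gives

$$c/\alpha_0\le T_\infty\le C/\alpha. \tag{2.3}$$

Thus all its indices are admissible if $\delta^2/\alpha$ is small.

A nonnegative $x\in\ell_p$ is called a *critical point* of $J_\alpha$ if $\nabla\tilde J_\alpha(x^{p/2})=0$, that is,

$$\big(A^*(Ax-y^\delta)\big)_k=-\tfrac{p\alpha}{2}x_k^{p-1}\qquad\text{whenever }x_k>0. \tag{2.4}$$

For $\alpha>0$, critical points are sparse because the left-hand side is bounded in $k$.

REMARK 2.4. If the signs are unknown, we apply the method to the *split problem* with the operator $(x^+,x^-)\mapsto A(x^+-x^-)$ and identify a signed sequence with the pair of its positive and negative parts. By (2.4), the two parts of a critical point have disjoint supports. The global minimizers of the split problem are those of (1.2) over all of $\ell_p$. Its $w$-minimal solutions are the minimizers of

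$$\varphi(x)=\sum_k w_k^+\max(x_k,0)+w_k^-\max(-x_k,0) \tag{2.5}$$

among all signed solutions of (1.1). For a constant initial guess in finite dimensions, this is ordinary $\ell_1$-minimization.

## 3. A conservation law for the iterates.

We follow the quantities

$$v^n=\mu_n(x^n)^{p-1},\qquad Q_n=\langle v^n,x^n\rangle=\mu_n\|x^n\|_p^p,$$

and begin with a single step.

LEMMA 3.1. *For every $B>0$ there are $\beta_B,C_B>0$ with the following property. If $x^n>0$, $\langle w,x^n\rangle\le B$, and $\beta_n\le\beta_B$, then $u^{n+1}$ is well defined, $\frac12u^n\le u^{n+1}\le2u^n$, and*

$$v^{n+1}=v^n+m\tau_ng^n+e^n,\qquad \|e^n\|_1\le C_B\beta_n\tau_n\|r^n\|^2, \tag{3.1}$$

$$Q_{n+1}+\tfrac12\tau_n\alpha_n\|x^n\|_p^p\le Q_n-2\tau_n\langle g^n,x^n\rangle+C_B\beta_n\tau_n\|r^n\|^2. \tag{3.2}$$

*Moreover, $\Delta^n=u^{n+1}-u^n$ satisfies*

$$\tilde J_{\alpha_n}(u^{n+1})\le\tilde J_{\alpha_n}(u^n)-\|\Delta^n\|^2/\beta_n,\qquad \beta_n\|\nabla\tilde J_{\alpha_n}(u^n)\|\le3\|\Delta^n\|. \tag{3.3}$$

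*Proof.* In this proof constants may depend on $B$. By (2.2), the norms of $u^n$, $x^n$, and $g^n$ in $\ell_2$ are bounded. Put

$$s=\tau_ng^n/v^n=d\beta_n\rho_n^{\theta(d-1)-1}(x^n)^{1-p}g^n,$$

so that $|s|\le C\beta_n|g^n|\le C\beta_n$. With $u^{n+1}=\rho_nu^n(1-\sigma)$, equation (2.1) becomes

$$\sigma=s\,|1-\sigma|^{\theta(d-1)}.$$

For small $\beta_n$, the right-hand side is in each component a contraction of $[-\frac12,\frac12]$. This interval contains the starting value $1-1/\rho_n$. Hence $u^{n+1}$ is well defined and $\sigma=s+O(s^2)$, uniformly in $k$. The two-sided bound on $u^{n+1}$ follows.

Since $x^{p-1}=u^{-m}$ and $\mu_{n+1}=\rho_n^m\mu_n$, we have

$$v^{n+1}=v^n(1-\sigma)^{-m}=v^n\big(1+ms+O(s^2)\big).$$

Now $v^ns=\tau_ng^n$ and $v^ns^2\le C\beta_n\tau_n(g^n)^2$, which proves (3.1). In the same way,

$$\rho_n^{-d}Q_{n+1}=\sum_kv_k^nx_k^n(1-\sigma_k)^2=Q_n-2\tau_n\langle g^n,x^n\rangle+O(\beta_n\tau_n\|r^n\|^2).$$

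The first equality also gives

$$(\rho_n^{-d}-1)Q_{n+1}\ge(1-\rho_n^d)(1-C\beta_n)Q_n\ge\tfrac12\tau_n\alpha_n\|x^n\|_p^p$$

for small $\beta_n$. This proves (3.2).

Finally, for small $\beta_n$,

$$\big\|\Delta^n+\tfrac{\beta_n}2\nabla\tilde J_{\alpha_n}(u^n)\big\|=\beta_nd\,\big\|\big(|u^n|^{d-1}-|u^{n+\theta}|^{d-1}\big)g^n\big\|\le\tfrac14\|\Delta^n\|.$$

This yields the second part of (3.3), and also $\langle\nabla\tilde J_{\alpha_n}(u^n),\Delta^n\rangle\le-\frac{3}{2\beta_n}\|\Delta^n\|^2$. The first part then follows from the Lipschitz continuity of the gradient on bounded sets. □

The errors $e^n$ accumulate over a number of steps that grows without bound as $\alpha\to0$. We control them by an energy of the Bregman type familiar from mirror descent.

THEOREM 3.2. *There are $\beta_*,C>0$ such that for every run with $\beta\le\beta_*$ and every admissible $N$, the iterate $x^N$ is well defined and positive, and*

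$$\mu_N(x^N)^{p-1}=w^N-A^*\nu^N,\qquad w^N=w+\sum_{n<N}e^n,\qquad \nu^N=-m\sum_{n<N}\tau_nr^n. \tag{3.4}$$

*The conclusions of Lemma 3.1 hold for $n<N$, and*

$$\sum_{n<N}\|e^n\|_1\le C\beta\le\tfrac12\inf_kw_k, \tag{3.5}$$

$$\sum_{n<N}\tau_n\|r^n\|^2\le C,\quad T_N\|r^N\|^2\le C,\quad\|\nu^N\|^2\le CT_N,\quad\langle w,x^N\rangle\le C. \tag{3.6}$$

*Proof.* Fix a solution $z\in X$ and define

$$E_n=\tfrac2m\langle v^n,z\rangle+Q_n,\qquad K=2(E_0+1),\qquad B=K+3\langle w,z\rangle+2m(K+\sqrt K).$$

Here $E_0=\frac2m\langle w,z\rangle+\|x^0\|_p^p$ does not depend on the run. Choose $\beta_*\le\beta_B$ such that

$$C_B\big(1+\tfrac2m\|z\|_\infty\big)\beta_*\le\tfrac12,\qquad C_BK\beta_*\le\tfrac12\inf_kw_k.$$

We prove $\langle w,x^N\rangle\le B$ by induction, and obtain the other assertions along the way. The case $N=0$ is clear.

Suppose the bound holds for all $n<N$. Lemma 3.1 applies to these steps. It shows that $x^n\in X$ and $0\le E_n<\infty$ for $n\le N$, and summing (3.1) gives (3.4). We have

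$$2\langle g^n,x^n-z\rangle=2\langle r^n,r^n+y^\delta-y\rangle\ge\|r^n\|^2-\delta^2.$$

Together with (3.1) and (3.2), this yields

$$E_{n+1}+\tfrac12\tau_nJ_{\alpha_n}(x^n)\le E_n+\tau_n\delta^2.$$

By summation and admissibility,

$$Q_N\le K/2,\qquad\sum_{n<N}\tau_nJ_{\alpha_n}(x^n)\le K.$$

This proves (3.5) and the first bound in (3.6). The values $J_{\alpha_n}(x^n)$ are nonincreasing by (3.3) and the monotonicity of $\alpha_n$. Hence $T_N\|r^N\|^2\le K$. The Cauchy–Schwarz inequality gives $\|\nu^N\|\le m\sqrt{KT_N}$.

By (3.5) we have $\frac12w\le w^N\le\frac32w$. Pairing (3.4) with $x^N-z$ therefore gives

$$\begin{aligned}
\tfrac12\langle w,x^N\rangle&\le Q_N+\langle w^N-v^N,z\rangle+\langle\nu^N,A(x^N-z)\rangle\\
&\le\tfrac K2+\tfrac32\langle w,z\rangle+m\sqrt{KT_N}\,(\|r^N\|+\delta)\le\tfrac B2.
\end{aligned}$$

This completes the induction. □

## 4. Convergence of the iteration.

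We now pass to the limit in (3.4).

THEOREM 4.1. *In a complete run with $\beta\le\beta_*$ and $T_\infty\delta^2\le1$, the iterates converge in $\ell_p$ to a critical point $x^\infty$ of $J_\alpha$. The limits $w^\infty$ and $\nu^\infty$ exist, the bounds* (3.5) *and* (3.6) *hold for $N=\infty$, and*

$$A^*\nu^\infty\le w^\infty,\qquad\text{with equality on the support of }x^\infty. \tag{4.1}$$

*In particular, $x^\infty$ minimizes $\langle w^\infty,x\rangle$ among all $x\in X$ with $Ax=Ax^\infty$.*

*Proof.* We consider only indices with $\alpha_n=\alpha$. By Lemma 2.2 and $\|x^{p/2}-\tilde x^{p/2}\|_2^2\le\|x-\tilde x\|_p^p$, the sequence $u^n$ has a cluster point $\bar u$ in $\ell_2$. By (3.3), $\nabla\tilde J_\alpha(u^n)\to0$. Thus $\bar u^d$ is a critical point, and its support $S$ is finite.

Write $u=(a,b)$ with $a=u_S$ and $b=u_{S^c}$. The function $\phi(a)=\tilde J_\alpha(a,0)$ is real analytic near $\bar u_S$. The Łojasiewicz inequality provides $\gamma\in[\frac12,1)$ such that $|\phi(a)-\phi(\bar u_S)|^\gamma\le C\|\nabla\phi(a)\|$ near that point; see [1]. Here the constants may depend on the run. Since $d>2$, we have near $\bar u$

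$$|\tilde J_\alpha(u)-\phi(a)|+\|\nabla_a\tilde J_\alpha(u)-\nabla\phi(a)\|\le C\|b\|^2,\qquad\|\nabla_b\tilde J_\alpha(u)\|\ge\alpha\|b\|.$$

Consequently, $|\tilde J_\alpha(u)-\tilde J_\alpha(\bar u)|^\gamma\le C\|\nabla\tilde J_\alpha(u)\|$ on a ball $U$ around $\bar u$.

We conclude as in [1]. The numbers $\Gamma_n=\tilde J_\alpha(u^n)-\tilde J_\alpha(\bar u)$ decrease to zero. If one of them vanishes, the iteration is stationary from then on. Otherwise, (3.3) gives for $u^n\in U$

$$\Gamma_n^{1-\gamma}-\Gamma_{n+1}^{1-\gamma}\ge\tfrac{1-\gamma}{3}\,\Gamma_n^{-\gamma}\|\nabla\tilde J_\alpha(u^n)\|\,\|\Delta^n\|\ge c\|\Delta^n\|.$$

Starting from an iterate sufficiently close to $\bar u$, the sequence therefore stays in $U$ and has finite length. Thus $u^n\to\bar u$, and Lemma 2.2 gives $x^n\to x^\infty=\bar u^d$ in $\ell_p$.

The series defining $w^\infty-w$ and $\nu^\infty$ converge absolutely by (3.5), (3.6), and $T_\infty<\infty$. The bounds pass to the limit, the last one by Fatou's lemma. The left-hand side of (3.4) is positive, and it tends to zero on $S$ because $\mu_n\to0$. This proves (4.1). For $x\in X$ with $Ax=Ax^\infty$, it follows that $\langle w^\infty,x\rangle\ge\langle\nu^\infty,Ax\rangle=\langle w^\infty,x^\infty\rangle$. □

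## 5. Regularization properties and the selected solution.

Let

$$\mathcal W=\{\hat w:\|\hat w-w\|_\infty\le\tfrac12\inf_kw_k\}\times[0,1].$$

This set is compact under componentwise convergence. For $(\hat w,\mu)\in\mathcal W$ we define on $X$

$$\mathcal R_{\hat w,\mu}(x)=\langle\hat w,x\rangle-\frac\mu p\|x\|_p^p.$$

The $\ell_p$-term has a negative sign, so this functional is *convex*. Write $\mathcal R_N=\mathcal R_{w^N,\mu_N}$. By (3.4), its gradient at $x^N$ is $A^*\nu^N$. Hence

$$\mathcal R_N(x)\ge\mathcal R_N(x^N)+\langle\nu^N,A(x-x^N)\rangle\qquad\text{for all }x\in X. \tag{5.1}$$

By (4.1), this also holds for $N=\infty$.

We need two properties of these functionals. First, (2.2) gives the uniform coercivity estimate

$$\mathcal R_{\hat w,\mu}(x)\ge\tfrac12\langle w,x\rangle-C\langle w,x\rangle^p.$$

Second, let $(\hat w_j,\mu_j)\to(\hat w,\mu)$ in $\mathcal W$, and let $x_j\to x$ in $\ell_p$ with $\langle w,x_j\rangle$ bounded. By dominated convergence and Fatou's lemma,

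$$\mathcal R_{\hat w_j,\mu_j}(x_j)-\langle w,x_j\rangle\to\mathcal R_{\hat w,\mu}(x)-\langle w,x\rangle,\qquad\liminf_j\langle w,x_j\rangle\ge\langle w,x\rangle. \tag{5.2}$$

With Lemma 2.2, these properties show that $\mathcal R_{\hat w,\mu}$ attains its minimum $V(\hat w,\mu)$ over the solutions in $X$. Moreover, $V$ is bounded on $\mathcal W$.

LEMMA 5.1. *The nonnegative, nondecreasing function*

$$\omega(t)=\sup\big\{V(\hat w,\mu)-\mathcal R_{\hat w,\mu}(x):(\hat w,\mu)\in\mathcal W,\ x\in X,\ \|Ax-y\|\le t\big\}$$

*is bounded, and $\omega(t)\to0$ as $t\to0$.*

*Proof.* Boundedness follows from coercivity. If the second claim fails, there are $\eta>0$ and sequences with $Ax_j\to y$ and $\mathcal R_{\hat w_j,\mu_j}(x_j)\le V(\hat w_j,\mu_j)-\eta$. By coercivity and compactness, we may assume that $(\hat w_j,\mu_j)\to(\hat w,\mu)$ and that $x_j$ converges in $\ell_p$ to a solution $x\in X$. Testing with a fixed minimizer for $(\hat w,\mu)$ shows that $\limsup_jV(\hat w_j,\mu_j)\le V(\hat w,\mu)$. Then (5.2) gives $\mathcal R_{\hat w,\mu}(x)\le V(\hat w,\mu)-\eta$, a contradiction. □

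The following selection theorem covers complete runs as well as early stopping.

THEOREM 5.2. *Consider a sequence of runs with $\beta\le\beta_*$, each stopped at an index $N$, where $N=\infty$ is allowed for complete runs. Assume that along this sequence*

$$T_N\to\infty,\qquad T_N\delta^2\to0.$$

*Then every subsequence has a further subsequence along which $(w^N,\mu_N)\to(\hat w,\mu)$ in $\mathcal W$ and*

$$\sum_kw_k|x_k^N-x_k^*|\to0,\qquad\|x^N-x^*\|_p\to0.$$

*Here $x^*$ minimizes $\mathcal R_{\hat w,\mu}$ among the solutions in $X$, and $\|\hat w-w\|_1\le C\limsup\beta$.*

*Proof.* Write $T=T_N$. We first improve the bound on $\nu^N$ in (3.6) to

$$\|\nu^N\|^2/T\to0. \tag{5.3}$$

Apply (5.1) at an index $n<N$, with a solution minimizing $\mathcal R_n$ in place of $x$. This gives

$$-\langle\nu^n,r^n\rangle\le\omega(\|r^n\|+\delta)+\delta\|\nu^n\|.$$

For every $\eta>0$, the boundedness of $\omega$ implies

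$$\omega(\|r^n\|+\delta)\le\omega(\eta+\delta)+C\eta^{-2}\|r^n\|^2.$$

We insert these estimates into

$$\|\nu^{n+1}\|^2=\|\nu^n\|^2-2m\tau_n\langle\nu^n,r^n\rangle+m^2\tau_n^2\|r^n\|^2$$

and sum over $n<N$. By (3.6) and $\tau_n\le C$,

$$\frac{\|\nu^N\|^2}{T}\le2m\,\omega(\eta+\delta)+\frac{C(1+\eta^{-2})}{T}+C\delta\sqrt T.$$

Passing first to the limit along the runs and then letting $\eta\to0$ proves (5.3).

By (3.6) and compactness, we can select a subsequence with $(w^N,\mu_N)\to(\hat w,\mu)$ and $x^N\to x^*\in X$ in $\ell_p$. Since $\|r^N\|+\delta\le C/\sqrt T$, the limit $x^*$ is a solution. Let $z$ be a solution with $\mathcal R_{\hat w,\mu}(z)=V(\hat w,\mu)$. By (5.1) and (5.3),

$$\mathcal R_N(x^N)\le\mathcal R_N(z)+C\|\nu^N\|/\sqrt T\to V(\hat w,\mu).$$

Now (5.2) shows that $x^*$ is a minimizer and that $\langle w,x^N\rangle\to\langle w,x^*\rangle$. For nonnegative sequences, this and componentwise convergence imply convergence in the weighted norm. The bound on $\hat w-w$ follows from (3.5) and Fatou's lemma. □

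For complete runs we have $\mu=0$, so the $\ell_p$-term disappears from the selection criterion. With (2.3) we obtain the following result.

COROLLARY 5.3. *Consider a sequence of complete runs with constant parameter $\alpha_n=\alpha$ and $\beta\le\beta_*$, such that $\alpha\to0$ and $\delta^2/\alpha\to0$. Then the limits $x^\infty$ form a relatively compact sequence in $\ell_p$, and all cluster points are solutions. If also $\beta\to0$, then all cluster points are $w$-minimal.*

The parameter rule is the classical one for global minimizers of (1.2), but the selected solutions are in general different.

## 6. Reconstruction of the global minimizer.

In this section $x^\dagger$ is a sparse solution with support $S$, and $A$ is injective on the sequences supported in $S$. The FBI property means that this injectivity holds for every finite $S$. Constants may now depend on $x^\dagger$.

LEMMA 6.1. *There are $\varepsilon,c,C>0$ such that, for $0<\alpha\le c$ and $\delta^{2-p}\le c\alpha$, the functional $J_\alpha$ has at most one critical point with $\|x-x^\dagger\|_1\le\varepsilon$. Such a point has support $S$ and satisfies $\|x-x^\dagger\|_1\le C(\delta+\alpha)$.*

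*Proof.* Let $x$ be such a point, put $h=x-x^\dagger$, and take $\varepsilon\le\frac12\min_{k\in S}x_k^\dagger$. Then $h$ is supported in the support of $x$. Pairing (2.4) with $h$ gives

$$\|Ah\|^2+\tfrac{p\alpha}2\|h_{S^c}\|_p^p\le\delta\|Ah\|+C\alpha\|h_S\|_1.$$

Injectivity on $S$ yields

$$\|h_S\|_1\le C\big(\|Ah\|+\|h_{S^c}\|_1\big)\le C\|Ah\|+C\varepsilon^{1-p}\|h_{S^c}\|_p^p.$$

For small $\varepsilon$ the last term can be absorbed, and we obtain

$$\|Ah\|\le C(\delta+\alpha),\qquad\alpha\|h_{S^c}\|_p^p\le C(\delta+\alpha)^2.$$

Suppose that $x_l>0$ for some $l\notin S$. Then $\alpha x_l^p\le C(\delta+\alpha)^2$, and (2.4) gives $\alpha x_l^{p-1}\le C(\delta+\alpha)$. Raising these inequalities to the powers $1-p$ and $p$ and multiplying, we find

$$\alpha\le C(\delta+\alpha)^{2-p}\le C(c+c^{1-p})\alpha.$$

This is impossible for small $c$. Thus $x$ has support $S$, and the error bound follows.

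On the sequences supported in $S$ with $\|x-x^\dagger\|_1\le\varepsilon$, the Hessian of $J_\alpha$ is at least $2A_S^*A_S-C\alpha I$, where $A_S$ is the restriction of $A$. This matrix is positive definite for small $\alpha$, which gives uniqueness. □

THEOREM 6.2. *Let $x^\dagger$ be as above.*

(a) *If $x^\dagger$ is not $w$-minimal, there are $\beta_0,\varepsilon>0$ such that*

$$\|x^N-x^\dagger\|_\infty\ge\varepsilon$$

*for every run with $\beta\le\beta_0$ and every admissible $N$. This includes exact data and the limits of admissible complete runs.*

(b) *If $x^\dagger$ is the only $w$-minimal solution, there are $\beta_0,c,C>0$ such that every complete run with*

$$\beta\le\beta_0,\qquad T_\infty\ge1/c,\qquad\delta^{2-p}\le c\alpha$$

*converges to a point $x^\infty$ with support $S$ and $\|x^\infty-x^\dagger\|_1\le C(\delta+\alpha)$.*

(c) *Suppose in addition that $x^\dagger$ is the only $\ell_p$-minimal solution. In case* (b), *after decreasing $c$, the limit $x^\infty$ is the unique global minimizer of $J_\alpha$. In case* (a), *the iterates have distance at least $\varepsilon/2$ from every global minimizer of $J_\alpha$ once $\alpha$ and $\delta^2/\alpha$ are sufficiently small.*

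*Proof.* (a) Choose a solution $z$ such that $h=z-x^\dagger$ satisfies $\langle w,h\rangle<0$. Then $Ah=0$ and $h_{S^c}\ge0$. By injectivity on $S$, we have $h_l>0$ for some $l\notin S$. For small $\beta_0$, (3.4) and (3.5) give

$$\mu_N\langle(x^N)^{p-1},h\rangle=\langle w^N,h\rangle\le\langle w,h\rangle+C\beta_0\|h\|_\infty<0.$$

On the other hand, if $\|x^N-x^\dagger\|_\infty<\varepsilon\le\frac12\min_{k\in S}x_k^\dagger$, then

$$\langle(x^N)^{p-1},h\rangle\ge\varepsilon^{p-1}h_l-\sum_{k\in S}(x_k^\dagger/2)^{p-1}|h_k|.$$

The right-hand side is positive for small $\varepsilon$, a contradiction.

(b) We claim that there is $c_0>0$ with

$$\langle w,h\rangle\ge c_0\|h\|_1\qquad\text{for all }h\in\ell_1\text{ with }Ah=0,\ h_{S^c}\ge0. \tag{6.1}$$

Otherwise there are such $h_j$ with $\|h_j\|_1=1$ and $\langle w,h_j\rangle\le1/j$. Then $\langle w,|h_j|\rangle$ is bounded. By Lemma 2.2, a subsequence converges in $\ell_p$ to some $h\ne0$ with $Ah=0$, $h_{S^c}\ge0$, and $\langle w,h\rangle\le0$. For small $t>0$, the sequence $x^\dagger+th$ is then a second $w$-minimal solution. This proves (6.1).

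By (6.1), $x^\dagger$ is the only $\hat w$-minimal solution whenever $\|\hat w-w\|_1<c_0$. We choose $\beta_0\le\beta_*$ so that the bound $C\beta_0$ in Theorem 5.2 is less than $c_0$. By (2.3), the runs under consideration satisfy $\alpha\le Cc$ and $T_\infty\delta^2\le Cc\delta^p$. Theorem 5.2 therefore shows that $\|x^\infty-x^\dagger\|_1\to0$ as $c\to0$, uniformly over these runs. The assertion follows from Lemma 6.1.

(c) Global minimizers exist by weak compactness in $\ell_2$ and Fatou's lemma; see also [13, 23]. Every global minimizer $x$ is a critical point and satisfies

$$\|Ax-y^\delta\|^2+\alpha\|x\|_p^p\le\delta^2+\alpha\|x^\dagger\|_p^p.$$

As $\alpha\to0$ and $\delta^2/\alpha\to0$, every weak cluster point of these minimizers is an $\ell_p$-minimal solution and thus equals $x^\dagger$. Hence $x_S\to x_S^\dagger$, and

$$\|x_{S^c}\|_p^p\le\|x^\dagger\|_p^p-\|x_S\|_p^p+\delta^2/\alpha\to0.$$

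So all global minimizers tend to $x^\dagger$ in $\ell_p$. This gives the claim in case (a). In case (b) it follows from the uniqueness in Lemma 6.1. □

For a constant parameter, the condition $T_\infty\ge1/c$ only requires $\alpha$ to be small, and $\alpha\sim\delta$ gives the rate $O(\delta)$. If $A$ is injective, part (b) applies to the split problem for every positive initial guess and every sparse solution. Under the weaker FBI property, the initial guess is decisive.

COROLLARY 6.3. *Let the index set be $\mathbb N$.*

(a) *Let $A$ have the FBI property, and let $\sigma_n>0$ be the smallest singular value of its first $n$ columns. Choose a positive $x^0\in\ell_p$ with $(x^0_{n+1})^{1-p}\le\sigma_n$ for all $n$. Then Theorem 6.2*(b) *applies to the split problem started at $(x^0,x^0)$, for every sparse $x^\dagger$ with arbitrary signs and $y=Ax^\dagger$.*

(b) *For every positive $x^0\in\ell_p$ there are a compact FBI operator $A$ and an $x^\dagger\ge0$ with one nonzero entry such that $x^\dagger$ is the only $\ell_p$-minimal solution, also among signed solutions, but Theorem 6.2*(a) *applies. The same holds for the split problem started at $(x^0,x^0)$.*

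*Proof.* (a) It suffices to show that $Ah=0$ and $\langle w,|h|\rangle<\infty$ imply $h=0$. Since $\sigma_n$ is nonincreasing, we have $w_k\ge1/\sigma_n$ for $k>n$. Thus

$$\Big(\sum_{k\le n}h_k^2\Big)^{1/2}\le\frac{\|A\|}{\sigma_n}\sum_{k>n}|h_k|\le\|A\|\sum_{k>n}w_k|h_k|\to0.$$

(b) Choose $j$ with $(x_j^0)^p<P:=\sum_{k\ne j}(x_k^0)^p$. Put $\vartheta=(x_j^0)^p/P$ and take $t\in(\vartheta^{1/p},\vartheta)$. Let $x^\dagger$ agree with $x^0$ at $j$ and vanish elsewhere, and let $z=t(x^0-x^\dagger)$. Then

$$\langle w,z\rangle=tP<\vartheta P=\langle w,x^\dagger\rangle,\qquad\|z\|_p^p=t^pP>\vartheta P=\|x^\dagger\|_p^p.$$

Let $A$ be the orthogonal projection onto $(z-x^\dagger)^\perp$, followed by any compact injective operator. Its kernel contains no nonzero sparse sequence, so $A$ has the FBI property. The solutions of $Ax=Ax^\dagger$ are $(1-s)x^\dagger+sz$ with $s\in\mathbb R$. For $s\ne0$,

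$$\|(1-s)x^\dagger+sz\|_p^p>(|1-s|^p+|s|^p)\|x^\dagger\|_p^p\ge\|x^\dagger\|_p^p.$$

Hence $x^\dagger$ is uniquely $\ell_p$-minimal, while $z$ shows that it is not $w$-minimal. □

REMARK 6.4. In [19, Proposition 6.3], sparsity and the FBI property are shown to imply the source condition $u^\dagger=\mathcal G'(u^\dagger)^*\zeta$ for the transformed solution $u^\dagger$. This is correct. However, the analysis of TIGRA in [18] also needs a smallness condition, in particular $L\|\zeta\|<1$ for a Lipschitz constant $L$ of $\mathcal G'$. For $k\in S$, the source condition gives

$$\big\langle\zeta,\partial_k^2\mathcal G(u^\dagger)\big\rangle=d(d-1)\operatorname{sgn}(u_k^\dagger)|u_k^\dagger|^{d-2}(A^*\zeta)_k=d-1>1.$$

The smallness condition therefore fails for every nonzero solution.

## 7. The recovery threshold for Gaussian matrices.

Fix $0<\lambda<\kappa<1$. Let $A\in\mathbb R^{M\times D}$, $M=\lfloor\kappa D\rfloor$, have independent standard normal entries. Let the signs $\xi_k=\operatorname{sgn}x_k^\dagger$ be independent of each other and of $A$, with values $0,1,-1$ taken with probabilities $1-\lambda,\lambda/2,\lambda/2$. The magnitudes of the nonzero entries are arbitrary. For a standard normal variable $G_1$, put

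$$\Psi(t)=\lambda(1+t^2)+(1-\lambda)\,\mathbb E\max(|G_1|-t,0)^2,\qquad\psi(\lambda)=\min_{t\ge0}\Psi(t).$$

The curve $\kappa=\psi(\lambda)$ is the Donoho–Tanner threshold of $\ell_1$-minimization [2, 10].

We consider the split problem for $y=Ax^\dagger$. A positive initial guess *succeeds* if the conclusion of Theorem 6.2(b) holds, and it *fails* if the conclusion of Theorem 6.2(a) holds. Both notions refer to step sizes below a bound that depends on the instance and on the initial guess.

THEOREM 7.1. *There is $c=c(\kappa,\lambda)>0$ such that, for all large $D$, each of the following statements holds with probability at least $1-e^{-cD}$.*

(a) *If $\kappa>\psi(\lambda)$, every constant initial guess succeeds, for every $p\in(0,1)$.*

(b) *Let $\kappa<\psi(\lambda)$. Fix $p\in(0,1)$ and at most $e^{cD}$ positive initial guesses, chosen independently of $(A,x^\dagger)$. Then all of them fail.*

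(c) *If $\kappa>2\lambda$ and $p\le p_0$, where $p_0=p_0(\kappa,\lambda)>0$, then $x^\dagger$ is the only $\ell_p$-minimal solution.*

Parts (a) and (c) rest on known recovery results for $\ell_1$- and $\ell_p$-minimization [2, 7]. We include the short arguments in the form needed here.

*Proof.* Let $G$ be a standard normal vector in $\mathbb R^D$. For a closed convex cone $K$ with polar $K^\circ$, the statistical dimension satisfies

$$\operatorname{sd}(K^\circ)=\mathbb E\operatorname{dist}^2(G,K)=D-\operatorname{sd}(K).$$

We use the following case of [2, Theorem I]. If $L$ is a uniformly random subspace and $\operatorname{sd}(K)+\dim L\le D-a$ with $a>0$, then

$$\mathbb P(K\cap L\ne\{0\})\le4e^{-a^2/(8D)}. \tag{7.1}$$

Outside an event of exponentially small probability, $|S|/D$ is as close to $\lambda$ as we wish. Then $S\neq\emptyset$, and $A_S$ is almost surely injective. Let $K$ be the cone generated by $\partial\varphi(x^\dagger)$, with $\varphi$ from (2.5). This subdifferential is the product of the sets $\{w_k^+\}$, $\{-w_k^-\}$, or $[-w_k^-,w_k^+]$, according as $\xi_k=1,-1$, or $0$. It is compact and does not contain zero, so $K$ is closed.

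(a) Here $\varphi$ is a multiple of the $\ell_1$-norm. Choose $t$ with $\Psi(t)<\kappa$. Then

$$\operatorname{sd}(K^\circ)\le|S|(1+t^2)+(D-|S|)\,\mathbb E\max(|G_1|-t,0)^2\le(\kappa-\eta)D$$

for some $\eta>0$. By (7.1), $K^\circ\cap\ker A=\{0\}$ outside an exponentially unlikely event. Every $h$ with $\varphi(x^\dagger+h)\le\varphi(x^\dagger)$ lies in $K^\circ$. Hence $x^\dagger$ is the only $w$-minimal solution, and Theorem 6.2(b) applies.

(b) Fix one initial guess. We need an estimate that is uniform in its weights. Let $f(g,\xi,a,b)$ be the squared distance of $g$ from $\{a\}$, $\{-b\}$, or $[-b,a]$, for $\xi=1,-1$, or $0$. Then

$$\operatorname{dist}^2(G,K)=\inf_{t\ge0}\sum_kf(G_k,\xi_k,tw_k^+,tw_k^-).$$

For all $a,b\ge0$ we have

$$\mathbb Ef(G_1,\xi_1,a,b)=\tfrac12\big(\Psi(a)+\Psi(b)\big)\ge\psi(\lambda).$$

Put $\eta=(\psi(\lambda)-\kappa)/5$ and

$$f_B(g,\xi,a,b)=\mathbf 1_{\{|g|\le B\}}\,f\big(g,\xi,\min(a,B),\min(b,B)\big).$$

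Then $0\le f_B\le\min(f,4B^2)$, and $f_B$ is $4B$-Lipschitz in each truncated parameter. Choose $B$ with $\mathbb E\big[\mathbf 1_{\{|G_1|>B\}}(|G_1|+B)^2\big]\le\eta$. This gives $\mathbb Ef_B\ge\psi(\lambda)-\eta$ for all $a,b$.

The curve $t\mapsto(\min(tw_k^\pm,B))_{k,\pm}$ is monotone in each coordinate, so its $\ell_1$-length is at most $2BD$. It is therefore covered, with accuracy $\eta D/(4B)$, by at most $8B^2/\eta+2$ of its points. Hoeffding's inequality at these points yields

$$\mathbb P_{G,\xi}\big(\operatorname{dist}^2(G,K)<(\psi(\lambda)-3\eta)D\big)\le C_1e^{-c_1D},$$

where $c_1,C_1$ depend only on $\kappa$ and $\lambda$. By Markov's inequality, the conditional probability given $\xi$ is at most $\eta$, except on a set of signs of probability at most $C_1e^{-c_1D}/\eta$. Outside this set, since $\psi(\lambda)\le1$,

$$\mathbb E_G\operatorname{dist}^2(G,K)\ge(\psi(\lambda)-4\eta)D,\qquad\text{and so}\qquad\operatorname{sd}(K)+M\le(1-\eta)D.$$

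By (7.1), the range of $A^*$ then misses $\partial\varphi(x^\dagger)$, except with probability $4e^{-\eta^2D/8}$. In that case $x^\dagger$ is not $w$-minimal, and Theorem 6.2(a) applies. None of these probability bounds depends on the weights. A union bound proves (b) for sufficiently small $c$.

(c) Choose $\lambda',\kappa'$ with $2\lambda<2\lambda'<\kappa'<\kappa$, and put $s=\lceil\kappa'D\rceil$. Outside an exponentially unlikely event, $|S|\le\lambda'D$ and $\|A\|\le3\sqrt D$.

For $0<\eta<1$, the unit vectors with at most $s$ nonzero entries have an $\eta/3$-net of size at most $2^D(9/\eta)^s$. For each of its points $h$, bounding the Gaussian density gives

$$\mathbb P\big(\|Ah\|\le2\eta\sqrt D\big)\le(C_\kappa\eta)^M.$$

Since $\kappa'<\kappa$, we can fix $\eta$ so small that the union bound is exponentially small. Then $\|Ah\|\ge\eta\sqrt D\,\|h\|_2$ for all $h$ with at most $s$ nonzero entries.

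Let $h\in\ker A$ be a unit vector, and let $I$ index its $s$ largest entries in modulus. Then $\eta\|h_I\|_2\le3\|h_{I^c}\|_2$, so $\|h_{I^c}\|_2\ge\eta/4$. Every entry in $I$ therefore has modulus at least $\eta/(4\sqrt D)$. It follows that

$$\|h_{S^c}\|_p^p\ge(\kappa'-\lambda')(\eta/4)^pD^{1-p/2},\qquad\|h_S\|_p^p\le(\lambda'D)^{1-p/2}.$$

For all sufficiently small $p$, the first bound exceeds the second. Hence, for $t\ne0$,

$$\|x^\dagger+th\|_p^p\ge\|x^\dagger\|_p^p+|t|^p\big(\|h_{S^c}\|_p^p-\|h_S\|_p^p\big)>\|x^\dagger\|_p^p.\qquad\square$$

The definition of $\Psi$ shows that $\psi(\lambda)/\lambda\to\infty$ as $\lambda\to0$. Thus the region $2\lambda<\kappa<\psi(\lambda)$ is nonempty for small $\lambda$. In this region, for small $p$, the global minimizers of (1.2) converge to $x^\dagger$, while exponentially many small-step runs all stay away from it.

To summarize, small-step descent on (1.3) is a regularization method, and in the successful case the non-convex penalty delivers the exact support. Up to ties, however, the sparse solutions it can recover are those of a single weighted $\ell_1$-problem fixed by the initial guess. Our results do not cover nonlinear operators, transformations with $q<2$, or large steps, and Theorem 7.1(b) does not cover initial guesses computed from the data. Within the approach of [19], an improvement on the $\ell_1$-threshold for Gaussian matrices must therefore come from $q<2$, from larger steps, or from such an initial guess.
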